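\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\dd}{\mathsf d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\av}[1]{\Vert #1\Vert_{\mathrm{av}}}

\begin{document}

\begin{abstract}
This paper determines how accurately a finite Markov decision process (MDP) of a given size can abstract a stable stochastic affine system as the sampling time $\tau$ tends to zero. We optimize over all finite MDPs, all interfaces, and all couplings of the noises under which the abstraction stays Markov given the joint past, as it does in the method of stochastic simulation functions. The cost is the long-run mean-square output error plus a weighted power of the correction added to a bounded nominal input. The optimum is a \emph{staircase}. With $N$ states and $\tau^{-r/2}\ll N\ll\tau^{-(r+1)/2}$, it converges to the sum of all but the $r$ largest eigenvalues of $G^TPG$, where $G$ is the diffusion matrix and $P$ solves a Riccati equation. Each Brownian motion reproduced by the abstraction thus costs a factor $\tau^{-1/2}$ in states, whatever the state dimension, and states added between two thresholds gain nothing in the limit. For nonlinear systems whose output has bounded coefficients and noise that is uniformly of rank at least $r$, we show that fewer than $c(\varepsilon^2/\tau)^{r/2}$ states make $\varepsilon$-closeness of the outputs exponentially unlikely for small $\varepsilon$. We compute the staircase for a circular network of $100$ rooms.
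\end{abstract}

\title[Optimal Errors of Finite MDPs under Fast Sampling]{Optimal Errors of Finite MDPs for Fast-Sampled Stable Affine Stochastic Systems: A Staircase Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} Nejati and Zamani~\cite{NZ20} relate a network of continuous-time stochastic systems to a network of discrete-time finite Markov decision processes (MDPs) through storage and simulation functions. Their guarantee concerns sampling instants only, and all subsystems share one sampling time $\tau$. There are therefore good reasons to take $\tau$ small.

Their bounds deteriorate when one does so. The quantization error is paid at every step, while the contraction per step is $O(\tau)$ for a fixed interface gain. Keeping the bound finite in dimension $n$ then takes a grid with order $\tau^{-n}$ points. Even on such a grid the whole concrete noise enters the bound, and noise in the abstraction only enlarges it. For this reason non-stochastic abstractions are recommended in~\cite[Remark 5.6]{NZ20}. We ask how much of this is unavoidable. How small can the error be with $N$ states, and how large must an MDP be before its randomness is of any use?

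\smallskip
{\bf Related Literature.} Non-probabilistic finite abstractions of incrementally stable diffusions are constructed in~\cite{ZMM14}. A small-gain counterpart of~\cite{NZ20} is developed in~\cite{NSZ21}. For discrete-time systems, finite MDPs sharing the concrete noise are built compositionally in~\cite{LSZ18}, general couplings are admitted in~\cite{HSA17}, and the coupling is treated as a design variable in~\cite{HH22}. These works, surveyed in~\cite{LSAZ22}, bound the error of particular constructions from above. Markov chains on grids of mesh $\sqrt\tau$ are classical for approximating diffusions in law~\cite{KD01}. Our construction borrows that mesh, and the representation of a drift by rare jumps, from this theory.

Two results from other areas resemble our lower bound. Hino~\cite{Hin13} bounds the number of independent noises of Brownian motion on a Sierpinski carpet by its spectral dimension; see also~\cite{CM26}. That theory concerns symmetric diffusions, and the role of the spectral dimension is played here by $2\log N/\log(1/\tau)$. In the coin problem~\cite{BGW20,BGZ21}, computing majorities of a stream of random bits is shown to require polynomially many states. We need the exact exponent and the exact residual error, under couplings and inputs that may depend on the whole past. Our proofs adapt Krylov's method of monotone sequences of convex functions~\cite{Kry76}, of which~\cite{KT98} gives a version for difference operators. They also use the conditional-expectation solution of linear-quadratic tracking problems, see, \emph{e.g.,}~\cite{BSV17}.

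\smallskip
{\bf Contributions.} Our lower bounds cover every finite MDP, time-varying Markov policy, interface and coupling for which the abstraction is Markov given the joint past (Definition~\ref{def:impl}). No grid structure is assumed.

We first show that an MDP with $o(\tau^{-(r+1)/2})$ states can follow at most $r$ directions of a Brownian motion, even if it chooses them adaptively (Theorem~\ref{thm:core}). This limits the probabilistic closeness attainable for nonlinear systems with bounded output coefficients and a uniform lower bound on the rank of the output noise (Theorem~\ref{thm:nonlinear}).

We then consider stable affine systems with bounded nominal inputs. Let $\J^*(N,\tau)$ be the least long-run mean-square output error plus weighted correction power attainable with $N$ states. We prove that
\begin{equation}\label{eq:intro}
\lim_{\tau\to0}\J^*(\lfloor\tau^{-s}\rfloor,\tau)=\sum_{i>2s}\lambda_i(G^TPG),\qquad s>0,\quad 2s\notin\Z,
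\end{equation}
where $G$ is the diffusion matrix, $P$ solves the Riccati equation~\eqref{eq:are}, and eigenvalues are in decreasing order. A cost strictly between two consecutive plateaus requires $\Theta(\tau^{-r/2})$ states, with $r$ the index of the lower plateau (Corollary~\ref{cor:stair}). The matching MDPs are explicit and come with quadratic simulation functions. For a stable system driven by one Brownian motion, as are the affine subsystems of~\cite{NZ20} once stabilized, $\Theta(\tau^{-1/2})$ states are necessary and sufficient for every small fixed cost. The dimension affects only the constants.

\smallskip
{\bf Recent Works.} Size--accuracy lower bounds are derived in~\cite{DG25} by rate-distortion theory, for autonomous deterministic systems in discrete time. Closest to our question is the work of He and Yuan~\cite{HY26}. Building on~\cite{BBP25}, they note that the only strictly bicausal coupling of Brownian motion with a finitely supported law is the independent one. They then allow a small delay and obtain approximation rates in terms of the number of \emph{paths}. Their obstruction can be viewed as the case $\tau=0$ of our first plateau. We count \emph{states}, allow feedback, locate the size at which the obstruction ends, and identify all the plateaus that follow it.

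\section{Notations and Model Classes}

\subsection{Notations}
Filtrations $\mathbb F=(\F_t)_{t\ge0}$ satisfy the usual conditions. For a sampling time $\tau>0$ we write $\EE_k:=\EE[\,\cdot\,|\F_{k\tau}]$. A horizon of $T_d\geq1$ steps has length $T:=T_d\tau$. The Euclidean norm is $\Vert\cdot\Vert$, and $\Vert x\Vert_P^2:=x^TPx$. The eigenvalues of a symmetric $d\times d$ matrix $S$ are $\lambda_1(S)\ge\dots\ge\lambda_d(S)$, and
\[
\Tr_r(S):=\sum_{i>r}\lambda_i(S).
\]
By Ky Fan's principle, $\Tr_r(S)$ is the minimum of $\Tr(\Pi S)$ over orthogonal projections $\Pi$ of rank $d-r$. Hence $\Tr_r$ is concave.

\subsection{Continuous-Time Stochastic Control Systems}
We consider systems
\begin{equation}\label{eq:sys}
\Sigma:\quad \dd\xi(t)=f(\xi(t),\nu(t))\,\dd t+\sigma(\xi(t))\,\dd W_t,\qquad \zeta(t)=h(\xi(t)),
\end{equation}
with state in $\R^n$, input in $U\subseteq\R^m$ and output in $\R^q$. The maps $f,\sigma$ are Lipschitz, and $W$ is a $p$-dimensional Brownian motion. The system may be an interconnection, or a subsystem whose internal input is held constant.

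\subsection{Finite MDPs and Their Implementations}
A finite MDP is a tuple $\widehat\Sigma=(\hat X,\hat U,\hat T,\hat h)$. Here $\hat X$ is a set of $N$ states, $\hat U\subset\R^m$ is finite, $\hat T(\cdot\,|\hat x,\hat\nu)$ is a probability distribution on $\hat X$, and $\hat h:\hat X\to\R^q$. A Markov policy is a sequence of maps $\mu_k:\hat X\to\hat U$. We put $\hat T_k(\cdot\,|\hat x):=\hat T(\cdot\,|\hat x,\mu_k(\hat x))$. Randomized policies are covered by counting state--input pairs as states.

\begin{definition}\label{def:impl}
An implementation of $\widehat\Sigma$ on $\Sigma$, under a Markov policy and with sampling time $\tau$, is a filtered probability space carrying
\begin{itemize}
\item an $\mathbb F$-Brownian motion $W$, a progressively measurable $U$-valued input $\nu$, and a solution $\xi$ of~\eqref{eq:sys} with $\EE\Vert\xi(0)\Vert^2<\infty$;
\item $\F_{k\tau}$-measurable abstract states $\hat\xi(k)$ such that
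\begin{equation}\label{eq:markov}
\PP\big(\hat\xi(k+1)=\hat x'\,\big|\,\F_{k\tau}\big)=\hat T_k\big(\hat x'\,|\,\hat\xi(k)\big),\qquad k\ge0,\quad \hat x'\in\hat X.
\end{equation}
\end{itemize}
We write $\hat\nu(k):=\mu_k(\hat\xi(k))$ and $\hat\zeta(k):=\hat h(\hat\xi(k))$.
\end{definition}

The abstract transition may be correlated in any way with the Brownian motion during the same period. This correlation and the input $\nu$ may both depend on the entire past.

Recall that a stochastic simulation function (SSF)~\cite[Definition 3.3]{NZ20} is a function $V(x,\hat x)\ge\alpha(\Vert h(x)-\hat h(\hat x)\Vert)$, $\alpha\in\mathcal K_\infty$, such that under a suitable interface
\begin{equation}\label{eq:ssf}
\EE_kV\big(\xi((k+1)\tau),\hat\xi(k+1)\big)\le\kappa V\big(\xi(k\tau),\hat\xi(k)\big)+\hat\psi .
\end{equation}
Here $0<\kappa<1$, and we have absorbed the term depending on the abstract input into $\hat\psi$. The expectation refers to a joint law of the two noises over one period. Using that law and the interface period after period produces an implementation. Lower bounds for implementations therefore apply to all guarantees obtained from SSFs. This includes the compositional ones of~\cite[Theorem 4.3]{NZ20}, with $N$ the product of the sizes of the abstract subsystems.

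\section{Noise Reproduced by a Finite MDP}

In this section we fix an implementation and arbitrary maps $y_k:\hat X\to\R^d$, $0\le k\le T_d$. Define
\[
\bar y_k(\hat x):=\sum_{\hat x'}\hat T_k(\hat x'|\hat x)\,y_{k+1}(\hat x'),\qquad Y_k:=y_k(\hat\xi(k)),\qquad \Delta_k:=Y_{k+1}-\EE_kY_{k+1}.
\]
By~\eqref{eq:markov}, $\EE_kY_{k+1}=\bar y_k(\hat\xi(k))$. Let $R>0$ be any number with
\begin{equation}\label{eq:R}
R\ge\EE\Vert Y_{T_d}\Vert+\sum_{k<T_d}\EE\Vert\EE_kY_{k+1}-Y_k\Vert .
\end{equation}

\begin{definition}
Let $1\le j\le d$ and $\ell>0$. A pair $(k,\hat x)$ is $(j,\ell)$-active if there is a $j$-dimensional subspace $H\subseteq\R^d$, which may depend on the pair, such that
\[
\sum_{\hat x'}\hat T_k(\hat x'|\hat x)\,\big|u^T(y_{k+1}(\hat x')-\bar y_k(\hat x))\big|\ge\ell\Vert u\Vert,\qquad\forall u\in H.
\]
\end{definition}

The next lemma bounds the time that a small chain can spend moving in $j$ directions at once.

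\begin{lemma}\label{lem:occ}
For every $a>0$,
\[
\sum_{k<T_d}\PP\big((k,\hat\xi(k))\text{ is $(j,\ell)$-active}\big)\le\frac Ra+2^{d/2}\,T_d\,N\Big(\frac a\ell\Big)^j .
\]
\end{lemma}

At a step that is not $(r+1,\ell)$-active, $\Delta_k$ can cancel little more than $r$ principal components of a noise increment. This leads to the theorem on which our lower bounds rest.

\begin{theorem}\label{thm:core}
Let $0\le r<d$ and $\bar\lambda>0$. Let $\gamma_t\in\R^{d\times p}$ be progressively measurable, with $\gamma_t\gamma_t^T\preceq\bar\lambda I$ and $\Tr_r(\gamma_t\gamma_t^T)\ge\underline\lambda\geq0$. Put $g_k:=\int_{k\tau}^{(k+1)\tau}\gamma_t\,\dd W_t$. Then
\begin{equation}\label{eq:core}
\frac1T\sum_{k<T_d}\EE\Vert g_k-\Delta_k\Vert^2\ge\underline\lambda-c_d\,\bar\lambda\;\Xi^{\frac2{5r+7}},\qquad
\Xi:=N\Big(\frac R{T_d\sqrt{\bar\lambda\tau}}\Big)^{r+1},
\end{equation}
where $c_d:=d(2+2^{d/2}3^d)$.
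\end{theorem}

If $R=O(T)$, as for a bounded process with bounded drift and $T\ge1$, then $\Xi=O(N\tau^{(r+1)/2})$. The proofs of the lemma and of all theorems are in the Appendix.

\section{Limits on Probabilistic Closeness for Nonlinear Systems}

The guarantee in~\cite[Theorem 3.4]{NZ20} bounds from below the probability that the two outputs stay $\varepsilon$-close. We now bound this probability from above. Let $h$ be twice continuously differentiable. It\^o's formula gives $\dd\zeta=\beta(\xi,\nu)\,\dd t+\gamma(\xi)\,\dd W$, where $\beta$ is the generator applied to $h$ and $\gamma=(\partial_xh)\sigma$.

\begin{assumption}\label{asm:nl}
There are a nonempty closed set $X_0\subseteq\R^n$, an integer $1\le r\le q$ and constants $\bar\beta,\bar\lambda,\underline\lambda>0$ such that, for all $x\in X_0$ and $\nu\in U$,
\[
\Vert\beta(x,\nu)\Vert\le\bar\beta,\qquad\gamma(x)\gamma(x)^T\preceq\bar\lambda I,\qquad\lambda_r\big(\gamma(x)\gamma(x)^T\big)\ge\underline\lambda .
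\]
\end{assumption}

For compact $X_0$ and $U$, this only asks that $\rank\gamma\ge r$ on $X_0$.

\begin{theorem}\label{thm:nonlinear}
Let Assumption~\ref{asm:nl} hold. There are $c_0,\varepsilon_0>0$, depending only on $q,\bar\beta,\bar\lambda,\underline\lambda$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $N\le c_0(\varepsilon^2/\tau)^{r/2}$, then every implementation of an $N$-state MDP satisfies, for every $T_d$,
\[
\PP\Big\{\xi([0,T])\subseteq X_0\ \text{ and }\max_{0\le k\le T_d}\Vert\zeta(k\tau)-\hat\zeta(k)\Vert\le\varepsilon\Big\}\le2\exp\Big(-\frac{c_0T}{\varepsilon^2}\Big).
\]
\end{theorem}

The power of $\tau$ cannot be improved (cf.\ Remark~\ref{rem:sharp}).

\section{Optimal Errors for a Class of Systems}

We now take $U=\R^m$ and
\begin{equation}\label{eq:affine}
\Sigma:\quad\dd\xi(t)=(A\xi(t)+B\nu(t)+b)\,\dd t+G\,\dd W_t,\qquad\zeta(t)=C\xi(t).
\end{equation}

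\begin{assumption}\label{asm:aff}
The matrix $A$ is Hurwitz, $(A,C)$ is observable, and $G\ne0$. Abstract inputs satisfy $\Vert\hat\nu\Vert\le L$ for a fixed $L$.
\end{assumption}

Observability can be arranged by factoring out the unobservable subspace. If $(A,B)$ is only stabilizable, the results apply after a stabilizing feedback, with $\nu$ the additional input. The matching conditions of~\cite[Assumption 5.2]{NZ20} are not needed.

A fully actuated system can be forced onto any reference by a high gain, so the correction applied by the interface has to carry a price. For $\rho\in(0,\infty]$, the \emph{cost} of an implementation is
\begin{equation}\label{eq:cost}
\J:=\limsup_{T_d\to\infty}\frac1{T_d}\sum_{k<T_d}\EE\Big[\Vert\zeta(k\tau)-\hat\zeta(k)\Vert^2+\frac\rho\tau\int_{k\tau}^{(k+1)\tau}\!\Vert\nu(t)-\hat\nu(k)\Vert^2\dd t\Big].
\end{equation}
The value $\rho=\infty$ means that no correction is allowed. In that case $\nu(t)=\hat\nu(k)$ on the $k$-th period, and all terms containing $\rho$ or $\rho^{-1}$ are omitted.

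Let $P$ be the positive-definite solution of
\begin{equation}\label{eq:are}
A^TP+PA+C^TC-\rho^{-1}PBB^TP=0 ,
\end{equation}
and put $K:=-\rho^{-1}B^TP$ and $A_K:=A+BK$. It is standard that $P$ exists, that it is unique, and that $A_K$ is Hurwitz. The \emph{plateaus} are
\[
\J_r:=\Tr_r(G^TPG),\qquad\J_0>\J_1>\dots>\J_{\rank G}=0 .
\]
In this section and its proofs, $c,c',\eta_0$ are positive constants depending only on $A,B,C,G,b,\rho,L$. The values of $c,c'$ may change from line to line.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{asm:aff} hold, $0<\tau\le1$ and $0\le r<\rank G$. Every implementation of an $N$-state MDP, under any Markov policy, satisfies
\begin{equation}\label{eq:lower}
\J\ge\J_r-c\,\big(N\tau^{\frac{r+1}2}\big)^{\frac2{5r+7}} .
\end{equation}
If $\hat\xi(k+1)$ and $W_{(k+1)\tau}-W_{k\tau}$ are conditionally independent given $\F_{k\tau}$ for all $k$, then $\J\ge\J_0-c\sqrt\tau$ for every $N$.
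\end{theorem}

\begin{remark}
The proof uses only that $\hat\nu(k)$ is a function of $(k,\hat\xi(k))$ bounded by $L$. It may be replaced in~\eqref{eq:cost} by any feedforward term of this kind, such as the term $-Q\hat\xi(k)$ in the interface of~\cite{NZ20}.
\end{remark}

\begin{remark}
Suppose that an SSF has $\alpha(s)=\alpha_0s^2$, and that the correction applied by its interface has long-run mean square at most $\mathsf p$. Iterating~\eqref{eq:ssf} from deterministic initial states gives
\[
\frac{\hat\psi}{\alpha_0(1-\kappa)}+\rho\,\mathsf p\ge\J .
\]
Thus~\eqref{eq:lower} constrains the constants of every such SSF, for all $\rho$ at once, however the storage functions and supply rates are chosen.
\end{remark}

\subsection{Construction of Matching Finite MDPs}
Fix $0\le r\le\rank G$, a small $\eta>0$ and $\tau\le\eta^4$. Let the columns of $O\in\R^{p\times r}$ be orthonormal eigenvectors of $G^TPG$ for its $r$ largest eigenvalues. Then $G_1:=GO$ has rank $r$. Fix $G_2$ such that $[G_1\ G_2]$ is square and invertible, and define the lattice
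\[
\Lambda:=\eta\sqrt\tau\,G_1\Z^r+\eta^3G_2\Z^{n-r}.
\]
Its mesh depends on $\tau$ in only $r$ directions. Let $\Pi:\R^n\to\Lambda$ be a nearest-point map. Let $Q,Q_K\succ0$ solve $A^TQ+QA=-I$ and $A_K^TQ_K+Q_KA_K=-I$. The MDP has states $\hat X:=\{\hat x\in\Lambda:\Vert\hat x\Vert_Q\le2/\eta\}$, output $\hat h(\hat x):=C\hat x$, and transitions
\begin{equation}\label{eq:mdp}
\hat x^+=\hat x+\iota\,\Pi\big(\eta^2(A\hat x+B\hat\nu+b)\big)+\theta(\hat x)\,G_1\varsigma .
\end{equation}
The ingredients, drawn afresh at each step when random, are as follows.
\begin{itemize}
\item $\theta(\hat x)=1$ if $\Vert\hat x\Vert_Q\le1/\eta$, and $\theta(\hat x)=0$ otherwise.
\item $\iota\in\{0,1\}$ equals $1$ with probability $\tau/\eta^2$, independently of $W$ and of the past.
\item $\varsigma$ is obtained from $O^T(W_{(k+1)\tau}-W_{k\tau})$ by clipping each coordinate to $[-1,1]$ and rounding it toward zero in $\eta\sqrt\tau\,\Z$.
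\end{itemize}
The last item specifies both the law of $\varsigma$ and its coupling with $W$. The interface is the sample-and-hold feedback
\begin{equation}\label{eq:interface}
\nu(t)=\hat\nu(k)+K\big(\xi(k\tau)-\hat\xi(k)\big),\qquad k\tau\le t<(k+1)\tau,
\end{equation}
and the candidate SSF is $V(x,\hat x):=\Vert x-\hat x\Vert^2_{P+\eta Q_K}+\eta\Vert\hat x\Vert_Q^2$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm:aff} hold, $0\le r\le\rank G$, $0<\eta\le\eta_0$ and $0<\tau\le\eta^4$. Then~\eqref{eq:mdp} defines an MDP with at most $c\,\eta^{-4n}\tau^{-r/2}$ states. For all $x\in\R^n$, $\hat x\in\hat X$ and $\hat\nu\in\hat U$, the states $x^+,\hat x^+$ after one period satisfy, with $e:=x-\hat x$,
\begin{equation}\label{eq:diss}
\EE V(x^+,\hat x^+)\le(1-c'\eta\tau)V(x,\hat x)-\tau\big(\Vert Ce\Vert^2+\rho\Vert Ke\Vert^2\big)+\tau(\J_r+c\eta).
\end{equation}
In particular $V$ is an SSF, and $\J\le\J_r+c\eta$ under every Markov policy.
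\end{theorem}

\subsection{The Staircase}
Let $\J^*(N,\tau)$ be the infimum of $\J$ over all MDPs with at most $N$ states and inputs bounded by $L$, all Markov policies and all implementations.

\begin{corollary}\label{cor:stair}
Let Assumption~\ref{asm:aff} hold and let $\tau\to0$.
\begin{itemize}
\item[(i)] If $N\tau^{r/2}\to\infty$ and $N\tau^{(r+1)/2}\to0$ for an integer $r\ge0$, then $\J^*(N,\tau)\to\J_r$. In particular~\eqref{eq:intro} holds.
\item[(ii)] If $1\le r\le\rank G$ and $\J_r<\bar\J<\J_{r-1}$, then the least $N$ with $\J^*(N,\tau)\le\bar\J$ is $\Theta(\tau^{-r/2})$. The implied constants may depend on $\bar\J$.
\end{itemize}
\end{corollary}

The lower bound holds for each single policy, and the construction works for all policies. The corollary is therefore unchanged if one prescribes $\hat U$ and measures an MDP by its worst policy.

\begin{remark}
The plateau $\J_0$ is the classical cost of regulating $\Sigma$ around a noise-free trajectory. In the fast-sampling limit, noise in the abstraction cannot improve on it if that noise is independent of $W$. Nor can it do so, under any coupling, if $N\sqrt\tau\to0$. In these two regimes the preference for non-stochastic abstractions in~\cite[Remark 5.6]{NZ20} reflects a true limitation. Once $N\sqrt\tau$ exceeds a constant, a coupled MDP does strictly better, for small $\tau$, than non-stochastic finite abstractions of any size.
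\end{remark}

\begin{remark}\label{rem:sharp}
Take $C=I$, $\rho=\infty$, $r=\rank G$ and zero initial states. By~\eqref{eq:diss}, $V(\xi(k\tau),\hat\xi(k))+c\eta\tau(T_d-k)$ is a nonnegative supermartingale. Hence the outputs are $\varepsilon$-close at all sampling instants up to time $T$ with probability at least $1-c\eta T/\varepsilon^2$. The inputs are bounded by $L$, so Assumption~\ref{asm:nl} holds on every ball $X_0$ with $U=\hat U$, and $\xi$ stays in a large ball with high probability. For fixed $\varepsilon$ and $T$, therefore, $O(\tau^{-r/2})$ states bring the probability in Theorem~\ref{thm:nonlinear} as close to one as desired.
\end{remark}

\section{Case Study}

We revisit the circular network of $100$ rooms in~\cite[Section 6]{NZ20}, omitting its bilinear heater term so that the model is affine. With $M$ the adjacency matrix of the cycle,
\[
A=-0.105I+0.05M,\qquad B=G=0.5I,\qquad C=I,\qquad b=-0.005\cdot\mathbf 1 .
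\]
The eigenvalues of $-A$ are $a_j=0.105-0.1\cos(2\pi j/100)$, $0\le j<100$. Equation~\eqref{eq:are} decouples, and the eigenvalues of $G^TPG$ are
\begin{equation}\label{eq:rooms}
\frac{0.25}{a_j+\sqrt{a_j^2+1/(4\rho)}}\ \ge\ \frac{0.25}{0.41+1/(2\sqrt\rho)} .
\end{equation}
Without correction they equal $1/(8a_j)$, which gives the following plateaus.
\begin{center}
\begin{tabular}{c|cccccc}
$r$&$0$&$1$&$2$&$3$&$99$&$100$\\\hline
$\J_r$&$390.4$&$365.4$&$341.4$&$317.3$&$0.61$&$0$
\end{tabular}
\end{center}
Take the tolerance $0.5$ of~\cite{NZ20} as a target for the root-mean-square error. Since $0.25<\J_{99}$, reaching it without correction takes $\Theta(\tau^{-50})$ states in total, a factor $\tau^{-1/2}$ per room.

Smaller MDPs have to pay in power. Suppose that the target is met and that either $N\sqrt\tau\to0$ or the abstract noise is independent of $W$. Theorem~\ref{thm:lower} and~\eqref{eq:rooms} with $\rho=10^{-4}$ give $0.25+10^{-4}\mathsf p\ge25/50.41-o(1)$. Hence $\mathsf p\ge2450$ for small $\tau$. This is a root-mean-square correction above $4.9$ per heater, whereas the constant input $0.215$ holds the mean temperature at $20.5\,^\circ C$. With $N=o(\tau^{-51/2})$ states and any coupling, the choice $r=50$, $\rho=4\cdot10^{-4}$ still gives $\mathsf p\ge600$.

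\begin{remark}
These conclusions concern $\tau\to0$, and we do not compare them with the constants reported in~\cite{NZ20} for $\tau=0.1$. Those constants rest on the factor $\tau\mathrm e^{-\tilde\kappa\tau}$ in~\cite[Remark 5.6]{NZ20}, which is too small for the interface used there. Indeed, for $\dd e=-\frac{\tilde\kappa}2e\,\dd t+\dd W$ and $e(0)=0$, one has $\EE e(\tau)^2=(1-\mathrm e^{-\tilde\kappa\tau})/\tilde\kappa>\tau\mathrm e^{-\tilde\kappa\tau}$. None of our results uses that estimate.
\end{remark}

\section{Discussion}

We determined the fast-sampling limit of the best quadratic cost of an $N$-state abstraction of a stable affine system, for all $N$ away from the thresholds $\tau^{-r/2}$. We also showed that the same thresholds limit probabilistic closeness for nonlinear systems satisfying Assumption~\ref{asm:nl}.

The lower bounds rely on~\eqref{eq:markov} at the prescribed sampling time. They do not restrict approximation in law, interval-valued MDPs, or the use of a slower abstract clock. Our constants grow exponentially with the dimension, and we do not claim that the exponent $2/(5r+7)$ is optimal. The limiting cost when $N\tau^{r/2}$ tends to a positive constant, and the exact limits for nonlinear systems, remain open.

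\section{Appendix}

\begin{proof}\textbf{(Lemma~\ref{lem:occ})}
We build convex functions that gain $a$ in expectation at each active step, and then bound the total gain by a volume estimate for their slopes.

Let $\mathbb B$ be the closed unit ball of $\R^d$. We define continuous functions $\chi_k:\mathbb B\to\R$ backward in time, together with
\[
\phi_k(y):=\max_{v\in\mathbb B}\big(v^Ty-\chi_k(v)\big),\qquad
\Phi_k(\hat x):=\sum_{\hat x'}\hat T_k(\hat x'|\hat x)\,\phi_{k+1}(y_{k+1}(\hat x')).
\]
Set $\chi_{T_d}:=0$, so that $\phi_{T_d}(y)=\Vert y\Vert$, and
\begin{equation}\label{eq:chi}
\chi_k(v):=\max\Big\{\chi_{k+1}(v),\ \max_{\hat x:\,(k,\hat x)\text{ active}}\big(v^T\bar y_k(\hat x)-\Phi_k(\hat x)+a\big)\Big\}.
\end{equation}
Each $\phi_k$ is convex and $1$-Lipschitz, and $\phi_k\le\phi_{k+1}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\phi_k(\bar y_k(\hat x))\le\phi_{k+1}(\bar y_k(\hat x))\le\Phi_k(\hat x),\qquad\forall\hat x\in\hat X.
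\end{equation}
If $(k,\hat x)$ is active, then~\eqref{eq:chi} gives the stronger bound $\phi_k(\bar y_k(\hat x))\le\Phi_k(\hat x)-a$. Hence
\[
a\,\mathbf 1\{(k,\hat\xi(k))\text{ active}\}\le\EE_k\phi_{k+1}(Y_{k+1})-\phi_k(Y_k)+\Vert\EE_kY_{k+1}-Y_k\Vert .
\]
Let $\langle\chi\rangle$ denote the average of $\chi$ over $\mathbb B$. A maximum is at least an average, so $\phi_0\ge-\langle\chi_0\rangle$. Taking expectations and summing over $k$, we obtain
\begin{equation}\label{eq:gain}
a\sum_{k<T_d}\PP\big((k,\hat\xi(k))\text{ active}\big)\le R+\langle\chi_0\rangle .
\end{equation}

It remains to bound $\langle\chi_0\rangle$. By~\eqref{eq:jensen}, $v^T\bar y_k(\hat x)-\Phi_k(\hat x)\le\chi_{k+1}(v)$, and so $0\le\chi_k-\chi_{k+1}\le a$. This difference vanishes outside the union, over active pairs $(k,\hat x)$, of the sets
\[
D_{k,\hat x}:=\{v\in\mathbb B:\ \chi_{k+1}(v)<v^T\bar y_k(\hat x)-\Phi_k(\hat x)+a\}.
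\]
Let $v,v'\in D_{k,\hat x}$ and $\delta:=y_{k+1}(\hat x')-\bar y_k(\hat x)$. Testing the maximum that defines $\phi_{k+1}$ with $v$ and $v'$ gives
\begin{align*}
\phi_{k+1}(y_{k+1}(\hat x'))&\ge\Phi_k(\hat x)-a+\max\{v^T\delta,v'^T\delta\}\\
&=\Phi_k(\hat x)-a+\tfrac12(v+v')^T\delta+\tfrac12|(v-v')^T\delta| .
\end{align*}
Average over $\hat x'$ with weights $\hat T_k(\hat x'|\hat x)$. The left side averages to $\Phi_k(\hat x)$ and $\delta$ averages to zero. So the average of $|(v-v')^T\delta|$ is at most $2a$. If $v-v'$ lies in the subspace $H$ of the active pair, it follows that $\Vert v-v'\Vert\le2a/\ell$.

Let $\omega_i$ be the volume of the unit ball of $\R^i$, with $\omega_0=1$. By the isodiametric inequality, every section of $D_{k,\hat x}$ parallel to $H$ has $j$-dimensional volume at most $\omega_j(a/\ell)^j$. Fubini's theorem gives
\[
\operatorname{vol}(D_{k,\hat x})\le\omega_{d-j}\,\omega_j(a/\ell)^j\le2^{d/2}\omega_d(a/\ell)^j,
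\]
since a product of two unit balls lies in $\sqrt2\,\mathbb B$. Thus $\langle\chi_k-\chi_{k+1}\rangle\le a\,2^{d/2}N(a/\ell)^j$. Summing over $k$ and inserting the result in~\eqref{eq:gain} proves the lemma.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:core})}
Put $s:=\sqrt{\bar\lambda\tau}$, let $\eta>0$, and set $\ell:=s\eta^{3/2}/3$. In this proof, active means $(r+1,\ell)$-active. For a unit vector $u$ and $X_t:=\int_{k\tau}^tu^T\gamma\,\dd W$, It\^o's formula gives
\begin{equation}\label{eq:fourth}
\EE_k(u^Tg_k)^4\le6\bar\lambda\int_{k\tau}^{(k+1)\tau}\EE_kX_t^2\,\dd t\le3s^4 .
\end{equation}
For real $x,z$ and $w>0$ we have
\[
2xz-z^2\le2w|z|+(|x|-w)_+^2\le2w|z|+\frac{x^4}{16w^2}.
\]
Define $S_k:=\EE_kg_kg_k^T$ and $D_k:=S_k-\EE_k(g_k-\Delta_k)(g_k-\Delta_k)^T$, so that $D_k\preceq S_k$. Taking $x=u^Tg_k$, $z=u^T\Delta_k$ and $w=s/\sqrt\eta$, we get
\[
u^TD_ku\le\frac{2s}{\sqrt\eta}\,\EE_k|u^T\Delta_k|+\frac3{16}\eta s^2 .
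\]
By continuity in $u$, this holds almost surely for all unit vectors at once. If $\lambda_{r+1}(D_k)\ge\eta s^2$, then $\EE_k|u^T\Delta_k|\ge\frac{13}{32}s\eta^{3/2}\ge\ell$ for all unit vectors in a subspace of dimension $r+1$. By~\eqref{eq:markov}, the pair $(k,\hat\xi(k))$ is then active.

At an inactive step we therefore have $\Tr D_k\le\sum_{i\le r}\lambda_i(S_k)+d\eta s^2$. Since $\Tr_r$ is concave, $\Tr_r(S_k)\ge\tau\underline\lambda$, and so
\[
\EE_k\Vert g_k-\Delta_k\Vert^2=\Tr S_k-\Tr D_k\ge\tau(\underline\lambda-d\eta\bar\lambda).
\]
Let $\pi$ be the expected fraction of active steps. As $\underline\lambda\le d\bar\lambda$, the left side of~\eqref{eq:core} is at least $\underline\lambda-d\bar\lambda(\eta+\pi)$. Lemma~\ref{lem:occ} with $a=R/(\eta T_d)$ gives
\[
\pi\le\eta+2^{d/2}3^{r+1}\,\Xi\,\eta^{-5(r+1)/2}.
\]
For $\eta=\Xi^{2/(5r+7)}$ we have $\Xi\,\eta^{-5(r+1)/2}=\eta$, and~\eqref{eq:core} follows.
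\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:nonlinear})}
We show that closeness is lost with a fixed probability in every time block of length of order $\varepsilon^2$. Take $c_0\le1$, so that $\tau\le\varepsilon^2$. Define
\[
j:=\Big\lceil\frac{100\varepsilon^2}{\underline\lambda\tau}\Big\rceil,\qquad t_*:=j\tau,\qquad s:=\sqrt{\underline\lambda t_*},\qquad\Gamma:=\frac{3q\bar\lambda}{\underline\lambda}.
\]
Then $2\varepsilon\le s/5$ and $t_*\le(1+100/\underline\lambda)\varepsilon^2$. For small $\varepsilon_0$ we also have $\bar\beta t_*\le s/5$.

Fix $x_0\in X_0$. Let $\gamma_t:=\gamma(\xi(t))$ if $\xi(t)\in X_0$, and $\gamma_t:=\gamma(x_0)$ otherwise. For the $i$-th block put
\[
g:=\int_{it_*}^{(i+1)t_*}\gamma_t\,\dd W_t,\qquad Z:=\hat\zeta((i+1)j)-\hat\zeta(ij),\qquad E_i:=\{\Vert g-Z\Vert\le2s/5\}.
\]
On the event in the theorem, $\Vert g-Z\Vert\le2\varepsilon+\bar\beta t_*$ almost surely in each complete block. So that event implies $E_i$ for all $0\le i<\lfloor T_d/j\rfloor$. We claim that
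\begin{equation}\label{eq:block}
\PP(E_i\,|\,\F_{it_*})\le1-c_1,\qquad c_1:=(20\Gamma)^{-2}.
\end{equation}

It suffices to prove this bound conditionally on an arbitrary event of $\F_{it_*}$ that has positive probability and on which $\hat\xi(ij)$ is constant. Such conditioning preserves the Brownian property and~\eqref{eq:markov} after time $it_*$. After a time shift we may thus assume that $i=0$ and that $\hat\xi(0)$ is deterministic.

Let $\Pi_0$ be the projection onto the centered ball of radius $\Gamma s$, and let $Y_k:=\EE_k\Pi_0(Z)$ for $0\le k\le j$. By~\eqref{eq:markov}, $Y_k$ is a function of $k$ and $\hat\xi(k)$. It is a martingale, so~\eqref{eq:R} holds with $R=\Gamma s$. Apply Theorem~\ref{thm:core} with horizon $j$, with $d=q$, and with $r-1$ in place of $r$. Here
\[
\Xi\le N\,\Gamma^rj^{-r/2}\le c_0(\Gamma^2\underline\lambda/100)^{r/2}.
\]
For small $c_0$, that theorem and the orthogonality of martingale increments give
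\[
\frac{s^2}2\le\sum_{k<j}\EE\Vert g_k-\Delta_k\Vert^2=\EE\Vert g-\Pi_0(Z)+\EE\Pi_0(Z)\Vert^2\le\EE\Vert g-\Pi_0(Z)\Vert^2 .
\]
On the other hand, $\Pi_0$ is $1$-Lipschitz, and so
\[
\Vert g-\Pi_0(Z)\Vert\le\Vert g-\Pi_0(g)\Vert+\Vert\Pi_0(g)-\Pi_0(Z)\Vert\le\frac{\Vert g\Vert^2}{4\Gamma s}+\frac{2s}5+2\Gamma s\,\mathbf 1_{E_0^c}.
\]
As in~\eqref{eq:fourth}, $\EE\Vert g\Vert^4\le3q^2\bar\lambda^2t_*^2$. The first term on the right therefore has $L^2$ norm at most $s/5$. Hence $1/\sqrt2\le3/5+2\Gamma\,\PP(E_0^c)^{1/2}$, which proves~\eqref{eq:block}.

Since $E_i\in\F_{(i+1)t_*}$, the probability in the theorem is at most $(1-c_1)^{\lfloor T_d/j\rfloor}\le2\exp(-c_1T/t_*)$. Decreasing $c_0$ once more completes the proof.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lower})}
We attach a point of $\R^n$ to each abstract state and time. We then show that the cost dominates the mismatch between the martingale part of this point and the concrete noise. We may assume that $\J\le\J_0$.

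\emph{Step 1: a priori bounds.} For a process $X$ put
\[
\av X^2:=\limsup_{T_d\to\infty}\frac1T\int_0^T\EE\Vert X(t)\Vert^2\dd t .
\]
This defines a seminorm. Let $\bar\xi(t),\bar\zeta(t),\bar\nu(t)$ equal $\xi(k\tau),\hat\zeta(k),\hat\nu(k)$ on $[k\tau,(k+1)\tau)$, and let $u:=\nu-\bar\nu$. Then $\J=\av{(C\bar\xi-\bar\zeta,\sqrt\rho\,u)}^2$, so $\av\nu\le c$. Since $A$ is Hurwitz, variation of constants gives $\av\xi\le c$. Integrating~\eqref{eq:affine} within each period then gives $\av{\xi-\bar\xi}\le c\sqrt\tau$. Consequently
\begin{equation}\label{eq:apriori}
\av{\bar\xi}+\av{\bar\zeta}\le c,\qquad\av{(\zeta-\bar\zeta,\sqrt\rho\,u)}^2\le\J+c\sqrt\tau .
\end{equation}

\emph{Step 2: the attached point.} By~\eqref{eq:are}, $A_K^TP=-PA-C^TC$. Thus the matrix $F:=A+P^{-1}C^TC$ equals $-P^{-1}A_K^TP$, and $-F$ is Hurwitz. Define
\[
\varphi:=B\bar\nu+b-P^{-1}C^T\bar\zeta,\qquad z(t):=-\EE\Big[\int_t^\infty\mathrm e^{-F(s-t)}\varphi(s)\,\dd s\,\Big|\,\F_t\Big].
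\]
Both processes are bounded, by constants that may depend on the MDP. By~\eqref{eq:markov}, $z(k\tau)$ is a function of $k$ and $\hat\xi(k)$ alone. The process $\mathrm e^{-Ft}z(t)-\int_0^t\mathrm e^{-Fs}\varphi(s)\,\dd s$ is a bounded martingale. Taking its right-continuous version, we obtain
\[
\dd z=(Fz+\varphi)\,\dd t+\dd M,
\]
where $M$ is a martingale with finite second moments and $M_0=0$. Moreover, $\EE\Vert z(t)\Vert^2\le c\int_t^\infty\mathrm e^{-c'(s-t)}\EE\Vert\varphi(s)\Vert^2\dd s$. Integrating in $t$ gives
\[
\int_0^T\EE\Vert z\Vert^2\dd t\le c\int_0^T\EE\Vert\varphi\Vert^2\dd t+c\sup\Vert\varphi\Vert^2 .
\]
With~\eqref{eq:apriori}, this yields $\av{Fz+\varphi}\le c$, where $c$ does not depend on the MDP.

\emph{Step 3: a dissipation identity.} Let $e:=\xi-z$ and $w:=Cz-\bar\zeta$. Then $\zeta-\bar\zeta=Ce+w$ and
\[
\dd e=(Ae+Bu-P^{-1}C^Tw)\,\dd t+G\,\dd W-\dd M .
\]
Equation~\eqref{eq:are} gives
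\[
2e^TP(Ae+Bu-P^{-1}C^Tw)+\Vert Ce+w\Vert^2+\rho\Vert u\Vert^2=\Vert w\Vert^2+\rho\Vert u-Ke\Vert^2\ge0 .
\]
Apply It\^o's product rule to $\Vert e\Vert_P^2$. The stochastic integral has mean zero, because $\EE\sup_{t\le T}\Vert e(t)\Vert^2<\infty$ and $GW-M$ has finite second moments. The expected quadratic variation is $\EE\Vert GW_T-M_T\Vert_P^2$. Hence
\begin{equation}\label{eq:energy}
\EE\Vert GW_T-M_T\Vert_P^2\le\EE\Vert e(T)\Vert_P^2+\EE\int_0^T\big(\Vert\zeta-\bar\zeta\Vert^2+\rho\Vert u\Vert^2\big)\dd t .
\end{equation}
Since $z$ is bounded and $\av{\bar\xi}<\infty$, the term $\EE\Vert e(T)\Vert_P^2$ is bounded along some sequence $T_d\to\infty$. All limits below are taken along this sequence.

\emph{Step 4: application of Theorem~\ref{thm:core}.} Take $d=n$, $Y_k:=P^{1/2}z(k\tau)$ and $\gamma_t:=P^{1/2}G$. We may use $\bar\lambda=\lambda_1(G^TPG)$ and $\underline\lambda=\J_r$. Write $Y_{k+1}-Y_k=I_k+m_k$ with
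\[
I_k:=P^{1/2}\int_{k\tau}^{(k+1)\tau}(Fz+\varphi)\,\dd t,\qquad m_k:=P^{1/2}(M_{(k+1)\tau}-M_{k\tau}).
\]
Then $\EE_kY_{k+1}-Y_k=\EE_kI_k$ and $\Delta_k=m_k+I_k-\EE_kI_k$. By Step 2 and the Cauchy--Schwarz inequality, for all large $T_d$,
\begin{equation}\label{eq:Ik}
\sum_{k<T_d}\EE\Vert I_k\Vert^2\le c\tau T,\qquad\sum_{k<T_d}\EE\Vert I_k\Vert\le cT .
\end{equation}
As $z$ is bounded, \eqref{eq:R} holds with $R=cT$ for large $T_d$. Thus $\Xi\le cN\tau^{(r+1)/2}$.

The left side of~\eqref{eq:energy} equals $\sum_{k<T_d}\EE\Vert g_k-m_k\Vert^2$. Combining~\eqref{eq:apriori}, \eqref{eq:energy} and~\eqref{eq:Ik} by the triangle inequality, we get
\begin{equation}\label{eq:mismatch}
\limsup\frac1T\sum_{k<T_d}\EE\Vert g_k-\Delta_k\Vert^2\le\Big(\sqrt{\J+c\sqrt\tau}+c\sqrt\tau\Big)^2\le\J+c\sqrt\tau .
\end{equation}
Now~\eqref{eq:core} implies~\eqref{eq:lower}, because $\sqrt\tau\le(N\tau^{(r+1)/2})^{2/(5r+7)}$ for $\tau\le1\le N$.

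Under conditional independence, $\EE_kg_k^T\Delta_k=0$. Then $\EE\Vert g_k-\Delta_k\Vert^2\ge\tau\J_0$, and~\eqref{eq:mismatch} gives the last assertion.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:upper})}
Throughout, $\eta_0$ is taken small enough. Put $\beta:=A\hat x+B\hat\nu+b$, let $\delta W$ be the Brownian increment over the period, and let $\omega:=O^T\delta W$. Since $\eta\sqrt\tau\le\eta^3$, we have $\Vert\Pi(y)-y\Vert\le c\eta^3$ for all $y$. Symmetry and the bound $\EE(|\omega_i|-1)_+^2\le3\tau^2/16$ give
\begin{equation}\label{eq:quant}
\EE\varsigma=0,\qquad\Vert\varsigma\Vert^2\le r,\qquad\EE\Vert\varsigma\Vert^2\le r\tau,\qquad\EE\Vert\varsigma-\omega\Vert^2\le c\eta^2\tau .
\end{equation}

\emph{Step 1: the state set.} Clearly $\hat x^+\in\Lambda$. The equation for $Q$ gives $\Vert(I+\eta^2A)\hat x\Vert_Q\le(1-c'\eta^2)\Vert\hat x\Vert_Q$. Therefore
\[
\Vert\hat x+\Pi(\eta^2\beta)\Vert_Q\le(1-c'\eta^2)\Vert\hat x\Vert_Q+c\eta^2\le\max\{\Vert\hat x\Vert_Q,1/\eta\}.
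\]
The last term of~\eqref{eq:mdp} is present only if $\Vert\hat x\Vert_Q\le1/\eta$, and its $Q$-norm is at most $c\le1/\eta$. Hence $\hat x^+\in\hat X$. The coordinates of a state in the basis $[G_1\ G_2]$ are bounded by $c/\eta$, so
\[
N\le\Big(\frac c{\eta^2\sqrt\tau}\Big)^r\Big(\frac c{\eta^4}\Big)^{n-r}\le c\,\eta^{-4n}\tau^{-r/2}.
\]

\emph{Step 2: the abstract state.} On $\hat X$ we have $\Vert\beta\Vert\le c(1+\Vert\hat x\Vert)\le c/\eta$. The jump $\Upsilon:=\iota\,\Pi(\eta^2\beta)$ satisfies
\begin{equation}\label{eq:jump}
\Vert\EE\Upsilon-\tau\beta\Vert\le c\tau\eta,\qquad\EE\Vert\Upsilon\Vert^2\le c\tau\eta^2(1+\Vert\hat x\Vert^2)\le c\tau .
\end{equation}
Together with~\eqref{eq:quant}, this gives
\begin{equation}\label{eq:abs}
\EE\Vert\hat x^+\Vert_Q^2-\Vert\hat x\Vert_Q^2\le2\tau\hat x^TQ\beta+c\tau\le\tau\big(c-\tfrac12\Vert\hat x\Vert^2\big).
\end{equation}

\emph{Step 3: the error.} Under~\eqref{eq:interface} we have $Ax+B\nu+b=A_Ke+\beta$. Hence
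\[
x^+=x+\Big(\int_0^\tau\mathrm e^{As}\dd s\Big)(A_Ke+\beta)+G\,\delta W+\varrho,
\]
where $\varrho$ is a Wiener integral with $\EE\Vert\varrho\Vert^2\le c\tau^3$. Let $e^+:=x^+-\hat x^+$ and $P_\eta:=P+\eta Q_K$. From~\eqref{eq:quant}, \eqref{eq:jump} and $\tau\Vert\beta\Vert\le c\eta$,
\[
\Vert\EE e^+-e-\tau A_Ke\Vert\le c\tau^2\Vert e\Vert+c\tau\eta .
\]
By~\eqref{eq:are}, $2e^TP_\eta A_Ke=-\Vert Ce\Vert^2-\rho\Vert Ke\Vert^2-\eta\Vert e\Vert^2$. Using $\tau\le\eta^4$, we obtain
\begin{align}\notag
\Vert\EE e^+\Vert_{P_\eta}^2-\Vert e\Vert_{P_\eta}^2&\le2\tau e^TP_\eta A_Ke+c\tau^2\Vert e\Vert^2+c\tau\eta(1+\Vert e\Vert)\\\label{eq:mean}
&\le\tau\big(-\Vert Ce\Vert^2-\rho\Vert Ke\Vert^2-\tfrac\eta2\Vert e\Vert^2+c\eta\big).
\end{align}
The fluctuation is the difference of two independent centered terms:
\[
e^+-\EE e^+=\big(G\,\delta W-\theta(\hat x)G_1\varsigma+\varrho\big)-(\Upsilon-\EE\Upsilon).
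\]
If $\theta(\hat x)=1$, the first term is $G(I-OO^T)\delta W+G_1(\omega-\varsigma)+\varrho$. By the choice of $O$, $\EE\Vert G(I-OO^T)\delta W\Vert_P^2=\tau\J_r$. By~\eqref{eq:quant}, the rest of that term has $L^2$ norm at most $c\eta\sqrt\tau$. If $\theta(\hat x)=0$, the first term has mean square at most $c\tau$, which is at most $c\tau\eta^2\Vert\hat x\Vert^2$ because $\Vert\hat x\Vert_Q>1/\eta$. In both cases~\eqref{eq:jump} gives
\begin{equation}\label{eq:var}
\EE\Vert e^+-\EE e^+\Vert_{P_\eta}^2\le\tau\big(\J_r+c\eta+c\eta^2\Vert\hat x\Vert^2\big).
\end{equation}

\emph{Step 4: conclusion.} Add~\eqref{eq:mean}, \eqref{eq:var} and $\eta$ times~\eqref{eq:abs}. For small $\eta$,
\[
\EE V(x^+,\hat x^+)-V(x,\hat x)\le\tau\Big(\J_r+c\eta-\Vert Ce\Vert^2-\rho\Vert Ke\Vert^2-\frac\eta4\big(\Vert e\Vert^2+\Vert\hat x\Vert^2\big)\Big).
\]
This implies~\eqref{eq:diss}, since $V\le c(\Vert e\Vert^2+\Vert\hat x\Vert^2)$. As $V\ge c'\Vert Ce\Vert^2$, the function $V$ is an SSF. The $k$-th summand of~\eqref{eq:cost} is the expectation of $\Vert Ce\Vert^2+\rho\Vert Ke\Vert^2$ at time $k\tau$. Summing~\eqref{eq:diss} over $k$ therefore gives $\J\le\J_r+c\eta$.
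\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:stair})}
For (i), Theorem~\ref{thm:lower} gives $\liminf\J^*\ge\J_r$ when $r<\rank G$, and this bound is trivial otherwise. Theorem~\ref{thm:upper}, applied with $\min\{r,\rank G\}$, gives $\limsup\J^*\le\J_r+c\eta$ for every fixed $\eta\le\eta_0$.

For (ii), Theorem~\ref{thm:upper} with a fixed $\eta$ such that $\J_r+c\eta\le\bar\J$ shows that $O(\tau^{-r/2})$ states suffice. Conversely, if $\J^*(N,\tau)\le\bar\J$, then Theorem~\ref{thm:lower} with $r-1$ in place of $r$ gives
\[
N\tau^{r/2}\ge\big((\J_{r-1}-\bar\J)/c\big)^{(5r+2)/2}.\qedhere
\]
\end{proof}

\end{document}
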